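\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Audited Thompson Sampling: Optimal Offline-to-Online Learning without a Bias Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit algorithms that provably gain from shifted offline data usually take a bound on the shift as input, and worst-case lower bounds say that they must. Those lower bounds use shifts that move one arm and leave the previously best arm exactly in place. We show that no bound is needed if the \emph{direction} of the shift is random, even when an adversary chooses its size. The learner can audit the offline data on the optimal arm, which it plays at no cost. We propose audited Thompson sampling (Audit-TS), which explores less as the audit becomes more convincing. It keeps the Lai--Robbins guarantee under every such shift. When the shift happens to be small, it attains the exact optimal regret constant for every offline coverage, which we identify through a matching lower bound. With plentiful unbiased data, the optimum is half of the Lai--Robbins regret in a multi-armed bandit, and $O(\log\log T)$ once there are two contexts. For linear contextual bandits we give a wrapper whose regret is at most $1+O(1/\log T)$ times that of any given online algorithm, up to a vanishing term. With a suitable base algorithm and well-covered data it is again exactly optimal. It replaces $\log T$ by $(\log T-k\log(1/v))_+$, where $k$ is the dimension spanned by the optimal actions and $v$ is the precision to which the offline data can be confirmed.
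\end{abstract}

\section{Introduction}

A stochastic multi-armed bandit (MAB) learner pays for information with regret. With unit-variance Gaussian rewards, ruling out an arm with gap $\Delta$ over $T$ rounds costs $2\log T/\Delta$ \citep{lai}, a price attained by both upper confidence bound (UCB) methods and Thompson sampling (TS) \citep{book}. Offline-to-online learning tries to pay part of this price with logged data \citep{shiv}. The difficulty is that the logs may come from a different environment.

The standard remedy is to give the learner a bound $V$ on the difference between offline and online means. Under this assumption there are UCB algorithms with optimal regret \citep{cheung,prevost25,prevost26}, and there is a TS algorithm, Anchor-TS \citep{li}. A valid $V$ is hard to obtain, since it describes an environment that has not yet been observed. It is nevertheless regarded as necessary: a policy that is consistent under all shifts cannot improve on pure online learning \citep{cheung,prevost26}.

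Our starting point is an observation of \citet{li}. Logs tend to be rich in samples of the optimal arm, and their regret bound improves with the number $N_1$ of such samples. When $V$ is known, however, the optimal leading constant does not depend on $N_1$ \citep{prevost25}. We show that these samples have a different use: \emph{they can take the place of the bias bound.} The learner plays the optimal arm about $T$ times for free, so it can compare the offline and online means of that arm very precisely. If they agree to within $v$, then a large shift elsewhere would be a coincidence of probability about $v$. The impossibility proofs are built on this coincidence.

We therefore let the size of the shift be arbitrary and unknown, and ask only that its direction have a bounded density. Independent $\cN(0,\tau^2)$ shifts with unknown $\tau\ge0$ are an example. Call a policy \emph{safe} if it is consistent whenever the direction is uniform. We prove that the best regret of a safe policy, when the shift happens to have size at most $V=o(1)$, is
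\begin{equation}\label{eq:intro}
\sum_{i\ne1}\frac{2}{\Delta_i}\left(\log T-\min\left\{\frac{N_i\Delta_i^2}{2},\ \log\frac{1}{V+N_1^{-1/2}+T^{-1/2}}\right\}\right)_+ +o(\log T).
\end{equation}
Here arm $1$ is optimal, $\Delta_i$ and $N_i$ are the gap and offline sample size of arm $i$, and $(x)_+=\max\{x,0\}$. The lower bound holds for almost every instance. Our algorithm, Audit-TS, attains \eqref{eq:intro} on every instance without knowing $V$. Data on a suboptimal arm supply evidence against that arm, and data on the optimal arm determine how much of the evidence may be used.

The effect is stronger with contexts, because every direction observed by the optimal policy adds its own logarithm to the second entry of the minimum. Two contexts are enough to remove the whole $\log T$ term. We also determine the optimal constant for linear contextual bandits with well-covered offline data. There our algorithm is a wrapper that competes with the \emph{actual} regret of an arbitrary online algorithm, on every instance and at every horizon.

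\section{Related Work}

\paragraph{Thompson sampling.}
Our analysis of under-sampling of the optimal arm uses the probability-ratio argument of \citet{agrawal}. \citet{jin} replace the posterior sample by the sample mean with a fixed probability. \citet{li} anchor an online and a hybrid posterior sample at the online sample mean, and they ask for a contextual extension. Audit-TS uses the randomization of \citet{jin}, with a probability that is learned separately for each arm.

\paragraph{Offline-to-online learning.}
\citet{cheung} obtain order-optimal regret with a known bias bound and prove an impossibility result without one. \citet{prevost25} find the exact Gaussian constant with a known bound, and \citet{prevost26} treat bounded rewards and adaptively collected logs. For linear bandits, \citet{zhou} assume a Euclidean bound. \citet{han} use a directional bound, and also estimate one from online data, with gap-free guarantees in terms of the estimated bound. The pure online constant for linear models is due to \citet{graves}, \citet{end} and \citet{hao}. We know of no earlier result that determines how far this constant can be lowered without a bias bound.

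\paragraph{Evidence for a sharp hypothesis.}
Confirming $k$ parameters with $n$ observations is worth $\frac k2\log n$ nats in model selection and universal coding \citep{schwarz,rissanen}. This is the quantity that our regret formula subtracts, and the almost-everywhere form of our lower bound follows \citet{rissanen}. Borrowing from historical data according to their agreement with new data is established practice in clinical trials \citep{hobbs}. Our trust score is dominated by a quantity of small mean, as in the theory of e-values \citep{grunwald}. \citet{gulati} use an e-process inside TS to handle non-stationarity. Excluding exactly aligned instances is the idea of smoothed analysis \citep{spielman}.

\section{Preliminaries}

In round $t\le T$ a context $s_t\in[S]$ is drawn independently, with probabilities $p_s\ge p_{\min}>0$. The learner picks an arm $A(t)\in[K]$, where $K\ge2$. Arm $a$ in context $s$ has reward distribution $\cN(\mu(s,a),1)$, with $\mu(s,a)=\ip{\phi(s,a)}{\theta}$ and $\theta\in\R^d$ unknown. The features are known, are distinct within each context, and satisfy $0<\|\phi(s,a)\|\le1$. The problem is \emph{tabular} if they form the standard basis of $\R^{SK}$. MAB is the tabular case with $S=1$. The horizon $T\ge8$ is known.

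The offline data consist of $N(s,a)$ independent samples from $\cN(\ip{\phi(s,a)}{\theta+b},1)$ for each pair $(s,a)$. The vector $b$ is the unknown \emph{shift}. The counts are deterministic and may depend on $T$. We assume that $G=\sum_{s,a}N(s,a)\phi(s,a)\phi(s,a)^\top$ is invertible, which in the tabular case asks for one sample per pair. The offline least-squares estimate is $\hat\theta=\theta+b+e$ with $e\sim\cN(0,G^{-1})$.

Let $\Delta(s,a)=\max_{a'}\mu(s,a')-\mu(s,a)$, with smallest positive value $\Delta_{\min}$ and largest value $\Delta_{\max}$. We call $\theta$ \emph{regular} if each context has a unique optimal arm $\pi^*(s)$. Almost every $\theta$ is regular. The regret is
\[
\Reg(T;\theta,b)=\E\sum_{t=1}^T\Delta(s_t,A(t)).
\]
We write $\Reg(T;\theta,Q)$ for its average over $b\sim Q$, and $\Reg_V(T;\theta)=\sup_{\|b\|\le V}\Reg(T;\theta,b)$.

\begin{definition}[Generic shifts and safe policies]
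For $D\ge1$, let $\cQ_D$ be the set of laws of $b=Ru$, where $u$ has density at most $D$ with respect to the uniform distribution on the unit sphere, and $R\ge0$ is any random variable, possibly dependent on $u$. A policy is \emph{safe} if $\sup_{Q\in\cQ_1}\Reg(T;\theta,Q)\le T^{o(1)}$ for every regular $\theta$.
\end{definition}

The class $\cQ_1$ contains $b=0$ and every $\cN(0,\tau^2I_d)$. Any fixed shift plus nondegenerate Gaussian noise lies in some $\cQ_D$. Our algorithms know neither $D$ nor $V$. The question is how small $\Reg_V$ can be for a safe policy.

\paragraph{Useful notations.}
Put $\ell=\log T$, $q=1-1/\ell$, $r(n)=\sqrt{6\ell/n}$ and $\sigma(x)=(x^\top G^{-1}x)^{1/2}$. Let $n_t(s,a)$ and $\hat\mu_t(s,a)$ be the number and the mean of the online rewards of $(s,a)$ before round $t$.

A \emph{rule} is a map $\pi:[S]\to[K]$. Its gap is $\Delta(\pi)=\sum_sp_s\Delta(s,\pi(s))$. Playing $\pi$ reveals $\theta$ on $W_\pi=\mathrm{span}\{\phi(s,\pi(s)):s\in[S]\}$, a space of dimension $k_\pi\le S$. Fix an orthonormal basis $w_{\pi,1},\dots,w_{\pi,k_\pi}$ of $W_\pi$ with $w_{\pi,i}^\top G^{-1}w_{\pi,j}=0$ for $i\ne j$. In the tabular case take $w_{\pi,s}=\phi(s,\pi(s))$. We call these vectors \emph{audit directions}. The \emph{audit information} at shift level $V$ is
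\begin{equation}\label{eq:I}
I=\sum_{j=1}^{k_{\pi^*}}\log\frac1{v_j},\qquad v_j=V+\sigma(w_{\pi^*,j})+T^{-1/2}.
\end{equation}
Finally, let $\Alt(\theta)=\{z\in W_{\pi^*}^\perp:\ip{\phi(s,a)}{z}>\Delta(s,a)\text{ for some }(s,a)\}$. The pure online constant is
\begin{equation}\label{eq:c}
c(\theta)=\inf\Big\{\sum_{s,a}\eta(s,a)\Delta(s,a):\ \eta\ge0,\ \ \tfrac12\sum_{s,a}\eta(s,a)\ip{\phi(s,a)}{z}^2\ge1\ \ \forall z\in\Alt(\theta)\Big\}.
\end{equation}
In the tabular case $c(\theta)=\sum_{\Delta(s,a)>0}2/\Delta(s,a)$.

\section{Algorithm}

Both of our algorithms use a \emph{trust score} $M_t(s,a)$, which measures how safely the offline data can be used to dismiss arm $a$ in context $s$.

Write an audit direction of $\pi$ as $w=\sum_s\alpha_s\phi(s,\pi(s))$, with $\alpha$ of least Euclidean norm. An upper confidence bound on the shift along $w$ is
\[
U_t(w)=\Big|\sum_s\alpha_s\hat\mu_t(s,\pi(s))-\ip{w}{\hat\theta}\Big|+\sum_s|\alpha_s|\,r\big(n_t(s,\pi(s))\big)+\sqrt{6\ell}\,\sigma(w).
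\]
For $a$ to be optimal in context $s$, its offline estimate must be too low by at least
\[
g_t(s,a)=\Big(\max_{a'\ne a}\big[\hat\mu_t(s,a')-r(n_t(s,a'))\big]-\ip{\phi(s,a)}{\hat\theta}\Big)_+ .
\]
An unplayed pair makes $U_t$ infinite and contributes $-\infty$ to the maximum in $g_t$. With $B=2\ell\,(2K\sqrt d\,\ell^2)^S$, define
\begin{equation}\label{eq:M}
M_t(s,a)=\frac1B\min\left\{\max_\pi\prod_{j=1}^{k_\pi}\Big(\frac{g_t(s,a)}{U_t(w_{\pi,j})}\Big)^{q},\ \ \exp\Big(\frac{q^3g_t(s,a)^2}{2\sigma(\phi(s,a))^2}\Big)\right\}.
\end{equation}
In the tabular case the maximum over rules factorizes over contexts, so all scores can be computed in time $O(SK)$.

\begin{algorithm}[ht]
\caption{Audited Thompson sampling (Audit-TS), for tabular problems}\label{alg:ts}
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\STATE Observe $s=s_t$. If some arm is unplayed in context $s$, play it and go to the next round.
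\FOR{each arm $a$, independently}
\STATE With probability $\gamma_t(s,a)=1/(1+M_t(s,a))$, draw $\tilde\mu_t(a)\sim\cN\big(\hat\mu_t(s,a),1/n_t(s,a)\big)$.
\STATE Otherwise set $\tilde\mu_t(a)=\hat\mu_t(s,a)$.
\ENDFOR
\STATE Play $A(t)\in\arg\max_a\tilde\mu_t(a)$ and update the online statistics.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rep} handles general features. It takes any online algorithm $\sA$, which we view as proposing a rule before it sees the context.

\begin{algorithm}[ht]
\caption{Audit-Repeat$(\sA)$}\label{alg:rep}
\begin{algorithmic}[1]
\WHILE{rounds remain}
\STATE Get a rule $\pi$ from $\sA$, play it for one round, and return the outcome to $\sA$.
\STATE Let $M=\min_s\min_{a\ne\pi(s)}M_t(s,a)$, computed from all data so far.
\STATE Play $\pi$ for $\lfloor M\rfloor$ more rounds, or until the horizon. Do not show these rounds to $\sA$.
\ENDWHILE
\end{algorithmic}
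\end{algorithm}

\paragraph{Intuition behind the trust score.}
An offline estimate can be too low by $g$ for two reasons. The shift may have size at least $g$ and yet be smaller than $U_t(w_j)$ in each audited direction. For a generic direction this has probability of order $\prod_jU_t(w_j)/g$. Or the offline noise may be as large as $g$, which has probability about $\exp(-g^2/2\sigma^2)$. The score is the reciprocal of the larger probability. It involves the shift only through ratios of lengths, so no scale has to be supplied.

\paragraph{Intuition behind slowing down exploration.}
Offline rewards are never pooled with online rewards. They affect only how often the learner explores. Exploring $M$ times less often shortens the effective horizon from $T$ to $T/M$ if the offline data are right. It multiplies the cost of a mistake by about $1+M$ if they are wrong. Safety therefore needs only that the score of an optimal arm be small on average.

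\section{Theoretical Results and Discussions}

In asymptotic statements the features, context probabilities and $\theta$ are fixed, and $V=V_T\to0$. We assume that $I/\log T$ has a limit $\rho\ge0$ for each possible optimal rule. In the tabular case we also assume that $N(s,a)/\log T\to\beta(s,a)\in[0,\infty]$. These limits always exist along a subsequence.

\begin{theorem}[Tabular problems, arbitrary coverage]\label{thm:tab}
For regular $\theta$ let
\[
\kappa(\theta)=\sum_{(s,a):\,\Delta(s,a)>0}\frac{2}{\Delta(s,a)}\left(1-\min\Big\{\rho,\ \frac{\beta(s,a)\Delta(s,a)^2}{2}\Big\}\right)_+ .
\]
\begin{enumerate}
\item[(a)] For every regular $\theta$ and every $D$, Audit-TS has $\sup_{Q\in\cQ_D}\Reg(T;\theta,Q)\le(c(\theta)+o(1))\log T$. In particular it is safe.
\item[(b)] For every regular $\theta$, Audit-TS has $\Reg_V(T;\theta)\le(\kappa(\theta)+o(1))\log T$. If $I\ge\log T-O(1)$ and $\beta(s,a)\Delta(s,a)^2>2$ for all suboptimal pairs, then $\Reg_V(T;\theta)=O(\log\log T)$.
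\item[(c)] Every safe policy has $\limsup_T\Reg_V(T;\theta)/\log T\ge\kappa(\theta)$ for almost every $\theta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Competing with any online algorithm]\label{thm:wrap}
For all features, offline counts, online algorithms $\sA$, parameters $\theta$, horizons $T\ge8$ and laws $Q\in\cQ_D$, Audit-Repeat$(\sA)$ satisfies
\[
\Reg(T;\theta,Q)\le\Big(1+\frac{D}{\log T}\Big)\Reg^{\sA}(T;\theta)+\frac{4SK^S\Delta_{\max}}{T},
\]
where $\Reg^{\sA}$ is the regret of $\sA$ run alone.
\end{theorem}

Let $\pi^{(1)},\dots,\pi^{(T)}$ be the proposals of $\sA$ run alone. Let $\tau(m)$ be the time of its $m$-th proposal of $\pi^*$, or $T$ if there is none. We call $\sA$ \emph{efficient} if, for every regular $\theta$ and every sequence $m=m_T\in[T]$,
\[
\E\sum_{j\le\tau(m)}\Delta(\pi^{(j)})\le c(\theta)\log m+o(\log T).
\]

\begin{theorem}[Linear contextual bandits]\label{thm:lin}
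Suppose that $\lambda_{\min}(G)/\log T\to\infty$.
\begin{enumerate}
\item[(a)] An efficient algorithm exists for every feature map. In the tabular case, Gaussian TS is efficient.
\item[(b)] If $\sA$ is efficient, then Audit-Repeat$(\sA)$ is safe, and for every regular $\theta$,
\[
\Reg_V(T;\theta)\le\big((1-\rho)_+\,c(\theta)+o(1)\big)\log T .
\]
\item[(c)] Every safe policy has $\limsup_T\Reg_V(T;\theta)/\log T\ge(1-\rho)_+\,c(\theta)$ for almost every $\theta$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:thm}. We first discuss the results and then outline the argument.

\paragraph{Intuition of the regret bounds.}
To dismiss an arm, a pure online learner must buy $\log T$ nats of evidence. A safe learner may take up to $I$ of them from the offline data, provided the data contain that many. If $N\gg\log T$ samples are allocated in fixed proportions of full rank, Theorem~\ref{thm:lin} gives the optimal regret as
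\[
c(\theta)\left(\log T-k\log\frac1{V+N^{-1/2}+T^{-1/2}}\right)_++o(\log T),\qquad k=k_{\pi^*}.
\]
For unbiased data the subtracted term is $\frac k2\log\min\{N,T\}+O(1)$.

\paragraph{Comparison with results that assume a bias bound.}
A learner who is promised that $\|b\|\le V$ can delete the first entry of the minimum in \eqref{eq:M}. The proof of Theorem~\ref{thm:tab}(b) then gives $\kappa(\theta)$ with $\rho=\infty$, the vanishing-bias case of the optimal constant of \citet{prevost25}. Thus, for small shifts, the entire first-order cost of not knowing $V$ is the cap $\rho$. This is also the only place where the optimal-arm sample size emphasized by \citet{li} enters. Earlier guarantees of being no worse than online learning compare regret upper bounds \citep{cheung,li,zhou}. Theorem~\ref{thm:wrap} compares the regrets themselves.

\paragraph{What remains impossible.}
Our logarithmic guarantees do not cover a large shift that is designed to vanish on the arms being played. The lower bounds of \citet{cheung} and \citet{prevost26} show that any gain must give up something there. Capping $M$ at $M_{\max}$ in Algorithm~\ref{alg:rep} limits the regret to $(1+M_{\max})\Reg^{\sA}$ under every shift, at the price of limiting the gain. Also, a first-order gain needs a polynomially small shift. Taking $V_T=1/\log T$ in part (c) of either theorem shows that no safe policy gains uniformly over a ball of fixed radius. In that regime a known bound is strictly more powerful.

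\section{Proof Sketch}

For safety, suppose that $a$ is optimal in context $s$. Then $g_t(s,a)\le\|b\|+\sigma|Z|$, where $Z$ is the standardized offline error of this pair. If the first term dominates, the product in \eqref{eq:M} is at most $\prod_j|\ip{w_j}{u}|^{-q}$ up to logarithmic factors, because the size of $b$ cancels. If the second term dominates, the exponential in \eqref{eq:M} is at most $\exp(qZ^2/2)$. Both have polylogarithmic mean since $q=1-1/\ell$. So the score of every optimal arm is bounded by a variable $\bar M$ of mean at most $D/\ell$. This variable is independent of the online rewards, and it factors out of the regret.

For the gain, the audit has precision about $\max\{v_j,t^{-1/2}\}$ in direction $j$ at time $t$. Up to logarithmic factors, the number of rounds in which Audit-TS draws a posterior sample for a suboptimal arm is then
\[
\sum_{t\le T}\Big(\prod_j\max\{v_j,t^{-1/2}\}+e^{-N\Delta^2/2}\Big)\lesssim 1+Te^{-I}+Te^{-N\Delta^2/2}.
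\]
This number takes the place of $T$ in the usual TS bound.

For the lower bound, a single alternative instance is useless, because safety constrains the policy only on average over shifts. We use a cloud of alternatives. After making another arm optimal, we perturb the online and offline parameters by as much as the data cannot detect. The resulting law of the shift has density at most $e^{I}T^{o(1)}$ relative to a fixed Gaussian law. A safe policy may therefore fail on the cloud with probability only $e^IT^{-1+o(1)}$. A change of measure shows that it must collect $\log T-I$ nats online.

\section{Examples}

Table~\ref{tab:ex} evaluates Theorem~\ref{thm:tab} for four coverage patterns. The second row has the counts that an asymptotically optimal learner produces in about $T^x$ rounds. For such counts, a safe policy keeps half of the saving available with a known bound in MAB, and all of it with two or more contexts. The third row shows that abundant data on suboptimal arms give no first-order gain unless the optimal arm is also well covered.

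\begin{table}[ht]
\centering
\begin{tabular}{lllccc}
\toprule
$N$, optimal arms & $N$, other arms & $V$ & Safe, $S=1$ & Safe, $S\ge2$ & $V$ known\\
\midrule
$T$ & $T$ & $0$ & $1/2$ & $0$ & $0$\\
$T^x$ & $2x\log T/\Delta^2$ & $0$ & $1-x/2$ & $1-x$ & $1-x$\\
$\log^2T$ & $T$ & $0$ & $1$ & $1$ & $0$\\
$T$ & $T$ & $T^{-x/2}$ & $1-x/2$ & $(1-Sx/2)_+$ & $0$\\
\bottomrule
\end{tabular}
\caption{The ratio $\kappa(\theta)/c(\theta)$ to the pure online regret, for $0<x\le1$.}\label{tab:ex}
\end{table}

\section{Conclusion}

When the direction of the shift is generic, offline data on the optimal arm let a bandit learner do without a bias bound. We determined how much regret can be saved in this way, for tabular problems with any coverage and for linear contextual bandits with well-covered data. The saving is governed by the precision and the dimension of what the optimal policy observes.

Our analysis assumes Gaussian noise, finitely many contexts and a fixed offline design. The normalizer $B$ is conservative, and we make no claim about performance at moderate horizons. Linear models with only logarithmic coverage in some directions remain open. So does reinforcement learning, where the optimal policy observes many parameters at once.

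\appendix

\section{Proofs of the Theorems}\label{app:thm}

The letter $C$ denotes a constant that may change from line to line. It may depend on $\theta$, the features, the context probabilities and an accuracy parameter $\epsilon$. It never depends on $T$, $b$ or the offline counts. Since $\ell>2$, constant factors can be absorbed into $\ell^C$. The counts are integers and have finitely many possible supports, so $\|G^{-1}\|\le C$. The coefficients of every audit direction satisfy $\|\alpha\|_1\le C$.

\begin{definition}[Good event]
Let $\cG$ be the event that $|\hat\mu_t(s,a)-\mu(s,a)|\le r(n_t(s,a))$ for all $t$ and all played pairs, and that $|\ip{w}{e}|\le\sqrt{6\ell}\,\sigma(w)$ for all audit directions $w$.
\end{definition}

The successive online rewards of a pair form an i.i.d.\ sequence. A union bound over pairs, sample sizes and audit directions gives
\begin{equation}\label{eq:good}
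\Pr(\cG^c)\le2SKT^{-2}+2SK^ST^{-3}\le4SK^ST^{-2}.
\end{equation}
On $\cG$, the triangle inequality gives, for each audit direction $w$ of each rule $\pi$,
\begin{equation}\label{eq:U}
|\ip wb|\le U_t(w)\le|\ip wb|+2\sum_s|\alpha_s|\,r(n_t(s,\pi(s)))+2\sqrt{6\ell}\,\sigma(w).
\end{equation}

\subsection{Upper bounds}

We use four lemmas, which are proved in Appendix~\ref{app:lem}. In this subsection $0<\epsilon<\min\{1,\Delta_{\min}/4\}$.

\begin{lemma}[Optimal arms have small scores]\label{lem:valid}
Let $b=Ru\sim Q\in\cQ_D$. There is a function $\bar M\ge0$ of $(u,e)$ with $\E\bar M\le D/\ell$ such that, on $\cG$, we have $M_t(s,a)\le\bar M$ for all $t$ and all pairs with $\Delta(s,a)=0$. If instead $\theta$ is regular and $b$ is fixed with $\|b\|\le\Delta_{\min}$, the same holds for a function $\bar M$ of $e$ with $\E\bar M\le1/\ell$.
\end{lemma}

\begin{lemma}[Suboptimal arms have large scores]\label{lem:power}
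Let $\theta$ be regular and $\|b\|\le V\le\epsilon$. Suppose that $\cG$ holds and that $n_t(s',\pi^*(s'))\ge n$ for every $s'$, where $24\ell/\epsilon^2\le n\le T$. Then every suboptimal pair with $\ip{\phi(s,a)}{e}\le\epsilon$ satisfies
\[
\frac1{M_t(s,a)}\le\ell^C\Big(\frac{1+Te^{-I}}{n}+e^{-J(s,a)}\Big),\qquad J(s,a)=\frac{q^3(\Delta(s,a)-3\epsilon)^2}{2\sigma(\phi(s,a))^2}.
\]
\end{lemma}

\begin{lemma}[Effective horizon of TS]\label{lem:ts}
Run Audit-TS with regular $\theta$ in either setting of Lemma~\ref{lem:valid}. Let $\tau\le T$ be a stopping time and let $L\ge1$ be a function of $e$. For every suboptimal pair,
\[
\E\,n_{\tau+1}(s,a)\le\frac{2\,\E\log L}{(\Delta(s,a)-2\epsilon)^2}+\E\Big[\frac1L\sum_{t\le\tau}\gamma_t(s,a)\Big]+C(1+\E\bar M).
\]
The bound also holds with $\bar M=0$ for Gaussian TS, which is Algorithm~\ref{alg:ts} with $M_t\equiv0$.
\end{lemma}

\begin{lemma}\label{lem:exist}
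An efficient online algorithm exists for every feature map.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tab}(a) and (b)]
For (a), apply Lemma~\ref{lem:ts} with $\tau=L=T$, multiply by $\Delta(s,a)$ and sum. Then let $T\to\infty$ and $\epsilon\to0$.

For (b), take $T$ large enough that $V\le\epsilon$, and fix $\|b\|\le V$. Let $X$ be the total number of suboptimal pulls. Lemma~\ref{lem:ts} with $\tau=L=T$ gives $\E X\le C\ell$. It also gives the claimed contribution of every pair with $\beta(s,a)=0$.

Let $C_1$ be a large constant. By a Chernoff bound, with probability $1-O(T^{-2})$ every context appears at least $p_{\min}(t-1)/2$ times before each round $t\ge C_1\ell$. On this event, all but $C_1\ell+1+4X/p_{\min}$ rounds $t$ satisfy
\[
\min_{s'}n_t(s',\pi^*(s'))\ge p_{\min}(t-1)/2-X\ge p_{\min}(t-1)/4\ge24\ell/\epsilon^2 .
\]
Fix a suboptimal pair and let $F=\{\ip{\phi(s,a)}{e}\le\epsilon\}$, so that $\Pr(F^c)\le e^{-N(s,a)\epsilon^2/2}$. Apply Lemma~\ref{lem:power} in the rounds above, and use $\gamma_t\le1$ in the other rounds and on the exceptional events. This gives
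\[
\E\Big[\mathbf 1_F\sum_{t\le T}\gamma_t(s,a)\Big]\le L_0:=\ell^C\big(1+Te^{-I}+Te^{-J(s,a)}\big).
\]
Now apply Lemma~\ref{lem:ts} with $\tau=T$, taking $L=L_0$ on $F$ and $L=T$ on $F^c$. Its middle term is at most $2$, so
\begin{equation}\label{eq:finite}
\E\,n_{T+1}(s,a)\le\frac{2\big(\ell-\min\{I,J(s,a)\}\big)_++2\ell e^{-N(s,a)\epsilon^2/2}}{(\Delta(s,a)-2\epsilon)^2}+C\log\ell .
\end{equation}
This bound is uniform in $b$. If $\beta(s,a)>0$, then $\ell e^{-N(s,a)\epsilon^2/2}\to0$ and $J(s,a)/\ell\to\beta(s,a)(\Delta(s,a)-3\epsilon)^2/2$. Letting $\epsilon\to0$ proves the first claim. Under the hypotheses of the second claim, a small fixed $\epsilon$ gives $J(s,a)\ge\ell$ for large $T$. The right side of \eqref{eq:finite} is then $O(\log\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wrap}]
Whether a round is shown to $\sA$ is decided before the round. We may therefore draw the contexts and noise of shown and hidden rounds from two independent streams. The proposals made by $\sA$ are then an initial segment of a stand-alone run $\pi^{(1)},\dots,\pi^{(T)}$, and this run is independent of $\bar M$.

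Let $\pi_t$ be the rule played in round $t$. It is chosen before $s_t$, so the regret equals $\E\sum_t\Delta(\pi_t)$. If $\Delta(\pi)>0$, some context $s$ has an optimal arm $a\ne\pi(s)$. By Lemma~\ref{lem:valid}, on $\cG$ each proposal of such a rule is repeated at most $\bar M$ times. Hence
\[
\sum_{t\le T}\Delta(\pi_t)\le(1+\bar M)\sum_{j\le T}\Delta(\pi^{(j)})+T\Delta_{\max}\mathbf 1_{\cG^c}.
\]
Take expectations, and use independence and \eqref{eq:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(a) and (b)]
(a) Existence is Lemma~\ref{lem:exist}. View Gaussian TS as drawing its indices for all contexts at the start of each round. Its regret is $O(\ell)$ by Lemma~\ref{lem:ts}. Every rule other than $\pi^*$ has gap at least $p_{\min}\Delta_{\min}$, so $\E\tau(m)\le m+C\ell$. Lemma~\ref{lem:ts} with $\tau=\tau(m)$ and $L=m+\ell$ now gives
\[
\E\sum_{j\le\tau(m)}\Delta(\pi^{(j)})=\sum_{s,a}\Delta(s,a)\,\E\,n_{\tau(m)+1}(s,a)\le\sum_{\Delta(s,a)>0}\frac{2\Delta(s,a)\log(m+\ell)}{(\Delta(s,a)-2\epsilon)^2}+C .
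\]
Since $\epsilon$ is arbitrary, TS is efficient.

(b) Efficiency with $m=T$ gives $\Reg^{\sA}=O(\ell)$, so safety follows from Theorem~\ref{thm:wrap}. Now fix $\|b\|\le V\le\epsilon$. The coverage assumption gives $\sigma(\phi(s,a))^2=o(1/\ell)$, so $e^{-J(s,a)}\le1/T$ for large $T$. With probability $1-O(T^{-2})$ the following all hold:
\begin{itemize}
\item the event $\cG$;
\item $\ip{\phi(s,a)}{e}\le\epsilon$ for all pairs;
\item for each $h\ge C_1\ell$, every context appears at least $p_{\min}h/2$ times in the first $h$ rounds in which $\pi^*$ is played.
\end{itemize}
Work on this event, with $C_1$ large. Suppose that $\sA$ proposes $\pi^*$ after it has been played in $h\ge C_1\ell$ rounds. Lemma~\ref{lem:power} gives $M\ge h/\Lambda$, where $\Lambda=\ell^C(1+Te^{-I})\ge1$. Unless the horizon is reached, the count $h$ grows to $h+1+\lfloor M\rfloor\ge(1+1/\Lambda)h$. Since $(1+1/\Lambda)^{2\Lambda\ell}\ge T$, the wrapper makes at most $\tau(m)$ calls to $\sA$, where $m=\min\{T,\lceil C_1\ell\rceil+\lceil2\Lambda\ell\rceil\}$.

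As in the proof of Theorem~\ref{thm:wrap}, now with the second part of Lemma~\ref{lem:valid},
\[
\Reg(T;\theta,b)\le(1+1/\ell)\,\E\sum_{j\le\tau(m)}\Delta(\pi^{(j)})+O(1/T).
\]
Since $\log m\le(\ell-I)_++C\log\ell$, efficiency gives the claim uniformly in $b$.
\end{proof}

\subsection{Lower bounds}

Fix a safe policy and a rule $\pi$. Let $\mathcal C$ be the open set of regular parameters whose optimal rule is $\pi$, and put $W=W_\pi$. Let $Q_T=\cN(0,(V/\ell)^2I_d)\in\cQ_1$. Define
\[
X=\sum_{t\le T}\mathbf 1\{A(t)\ne\pi(s_t)\},\qquad H=\sum_{t\le T}\phi(s_t,A(t))\phi(s_t,A(t))^\top,
\]
and the event $E(z,y)=\{X\le\ell^2,\ \tfrac12z^\top Hz\le y\ell\}$.

Let $\theta'$ be regular with optimal rule different from $\pi$. Then $\pi(s)$ is suboptimal in some context $s$. This context appears at least $p_sT/2$ times, except with exponentially small probability. If also $X\le\ell^2$, the realized regret is of order $T$. Safety and Markov's inequality therefore give
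\begin{equation}\label{eq:safe}
\sup_{Q\in\cQ_1}\Pr\nolimits_{\theta',Q}(X\le\ell^2)\le T^{-1+o(1)} .
\end{equation}

\begin{lemma}[Limit set by the audit]\label{lem:cloud}
Let $z\in W^\perp$ and $0\le y<1-\rho$. For every compact $\cK\subset\{\theta\in\mathcal C:z\in\Alt(\theta)\}$,
\[
\int_{\cK}\Pr\nolimits_{\theta,Q_T}(E(z,y))\,d\theta\to0 .
\]
\end{lemma}

\begin{lemma}[Limit set by the sample size]\label{lem:count}
In the tabular case, let $\theta\in\mathcal C$, let $(s,a)$ be suboptimal, and let $z=\lambda\phi(s,a)$ with $\lambda>\Delta(s,a)$. If $0\le y<1-\beta(s,a)\lambda^2/2$, then $\Pr_{\theta,Q_T}(E(z,y))\to0$.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:tab}(c) and~\ref{thm:lin}(c)]
There are finitely many rules, so it suffices to treat almost every $\theta\in\mathcal C$. Since $Q_T(\|b\|>V)=o(1/T)$, we have $\Reg_V(T;\theta)\ge\Reg(T;\theta,Q_T)-o(1)$.

Fix a countable dense set $\mathcal Z\subset W^\perp$. Each set $\{\theta\in\mathcal C:z\in\Alt(\theta)\}$ is open, hence a countable union of compact sets. Convergence in $L^1$ implies almost-everywhere convergence along a subsequence. By Lemma~\ref{lem:cloud} and a diagonal argument, there is one sequence of horizons along which, for almost every $\theta\in\mathcal C$,
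\[
\Pr\nolimits_{\theta,Q_T}(E(z,y))\to0\quad\text{for all }z\in\mathcal Z\cap\Alt(\theta)\text{ and all rational }y\in[0,1-\rho).
\]
Fix such a $\theta$. If $\Reg(T;\theta,Q_T)/\ell$ is unbounded along this sequence, there is nothing to prove. Otherwise pass to a subsequence on which $\E\,n_{T+1}(s,a)/\ell\to\eta(s,a)<\infty$ for every suboptimal pair, and put $\eta=0$ on optimal pairs.

Markov's inequality gives $\Pr(X>\ell^2)\to0$. So, for $z$ and $y$ as above, $\frac12z^\top Hz>y\ell$ with probability tending to one. Optimal pairs contribute nothing to $z^\top Hz$. Take expectations and let $y\uparrow1-\rho$. Since $\Alt(\theta)$ is open in $W^\perp$, continuity in $z$ gives
\begin{equation}\label{eq:constraint}
\tfrac12\sum_{s,a}\eta(s,a)\ip{\phi(s,a)}{z}^2\ge1-\rho\qquad\text{for all }z\in\Alt(\theta).
\end{equation}
This is trivially true when $\rho\ge1$. By \eqref{eq:c}, $\sum_{s,a}\eta(s,a)\Delta(s,a)\ge(1-\rho)_+c(\theta)$, which proves Theorem~\ref{thm:lin}(c).

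In the tabular case, take $z=\lambda\phi(s,a)$ in \eqref{eq:constraint} and let $\lambda\downarrow\Delta(s,a)$. This gives $\eta(s,a)\Delta(s,a)^2/2\ge1-\rho$. The same argument with Lemma~\ref{lem:count} gives $\eta(s,a)\Delta(s,a)^2/2\ge1-\beta(s,a)\Delta(s,a)^2/2$. Together with $\eta\ge0$, these imply $\sum_{s,a}\eta(s,a)\Delta(s,a)\ge\kappa(\theta)$.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Let $Z_{s,a}=\ip{\phi(s,a)}{e}/\sigma(\phi(s,a))$, a standard normal variable, and define
\[
\bar M=\frac1B\Big(\ell^S\sum_\pi\prod_{j=1}^{k_\pi}|\ip{w_{\pi,j}}{u}|^{-q}+\sum_{s,a}\exp(qZ_{s,a}^2/2)\Big).
\]
Fix an optimal pair and abbreviate $g=g_t(s,a)$, $\sigma=\sigma(\phi(s,a))$ and $Z=Z_{s,a}$. On $\cG$, every lower confidence bound in the definition of $g$ is at most $\mu(s,a)$. Hence $g\le\|b\|+\sigma|Z|$. There are three cases.
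\begin{itemize}
\item If $g=0$, the score is zero.
\item If $0<g\le\ell\|b\|$, then \eqref{eq:U} gives $g/U_t(w)\le\ell/|\ip wu|$ for every audit direction. The first entry of the minimum in \eqref{eq:M} is at most the first term of $B\bar M$.
\item If $g>\ell\|b\|$, then $\sigma|Z|\ge qg$. The second entry of the minimum is at most $\exp(qZ^2/2)$.
\end{itemize}
In all cases $M_t(s,a)\le\bar M$.

To bound the mean, let $\xi\sim\cN(0,I_d)$. Its direction $u_0$ is uniform and independent of $\|\xi\|$. For orthonormal $w_1,\dots,w_k$, Jensen's inequality gives
\[
(\E|Z|^{-q})^k=\E\prod_j|\ip{w_j}{\xi}|^{-q}=\E\|\xi\|^{-qk}\ \E\prod_j|\ip{w_j}{u_0}|^{-q}\ge d^{-k/2}\,\E\prod_j|\ip{w_j}{u_0}|^{-q}.
\]
Also $\E|Z|^{-q}\le1+\int_0^1x^{-q}dx\le2\ell$. Therefore $\E\prod_j|\ip{w_j}{u}|^{-q}\le D(2\sqrt d\,\ell)^S$. There are $K^S$ rules, and $\E\exp(qZ^2/2)=\sqrt\ell$. Using $SK\le K^S$,
\[
B\,\E\bar M\le D(2K\sqrt d\,\ell^2)^S+SK\sqrt\ell\le2D(2K\sqrt d\,\ell^2)^S=BD/\ell .
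\]

If $\theta$ is regular and $\|b\|\le\Delta_{\min}$, the lower confidence bounds of the other arms are at most $\mu(s,a)-\Delta_{\min}$. Then $g\le\sigma|Z|$, and the first term of $\bar M$ can be dropped.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
Since $2r(n)\le\epsilon$, choosing $a'=\pi^*(s)$ gives $g_t(s,a)\ge\Delta(s,a)-3\epsilon\ge\epsilon$. The second entry of the minimum in \eqref{eq:M} is thus at least $e^{J(s,a)}$.

By \eqref{eq:U}, $U_t(w_{\pi^*,j})\le C\sqrt\ell\max\{v_j,n^{-1/2}\}$. Put $f(n)=\prod_j\max\{v_j,n^{-1/2}\}$. As $f(n)\ge T^{-S/2}$, we have $f(n)^q\le e^{S/2}f(n)$. The reciprocal of the first entry is therefore at most $\ell^Cf(n)$.

The function $\log(nf(n))$ is convex in $\log n$, so on $[1,T]$ it is largest at an endpoint. We have $f(1)\le C$, and $f(T)=e^{-I}$ because $v_j\ge T^{-1/2}$. Hence $f(n)\le(C+Te^{-I})/n$. Finally $B\le\ell^C$.
\end{proof}

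\begin{proof}[Proof of Lemma~\ref{lem:ts}]
Write $a^*=\pi^*(s)$, $x=\mu(s,a)+\epsilon$, $y=\mu(s,a^*)-\epsilon$ and $n_0=2\log L/(y-x)^2$. Let $\cF_t$ be generated by the shift, $\bar M$, the offline data, the earlier rounds and $s_t$. Apart from the first, each pull of $(s,a)$ is of one of four types.

\emph{(i) $\hat\mu_t(s,a)>x$.} The expected number of these pulls is at most $\sum_{n\ge1}e^{-n\epsilon^2/2}\le C$.

\emph{(ii) $n_t(s,a)<n_0$.} There are at most $n_0$ of these.

\emph{(iii) $\hat\mu_t(s,a)\le x$, $n_t(s,a)\ge n_0$ and $\tilde\mu_t(a)>y$.} This requires a posterior sample. Its probability given $\cF_t$ is at most $\gamma_t(s,a)e^{-n_0(y-x)^2/2}=\gamma_t(s,a)/L$. Summing over $t\le\tau$ gives the middle term of the bound.

\emph{(iv) $\tilde\mu_t(a)\le y$.} Consider a round with $s_t=s$ in which indices are drawn. Let $\tilde p=\Pr(\tilde\mu_t(a^*)>y\mid\cF_t)$. Let $\omega$ be the conditional probability that all indices other than that of $a^*$ are at most $y$. By independence of the indices,
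\[
\Pr(A(t)=a,\ \tilde\mu_t(a)\le y\mid\cF_t)\le(1-\tilde p)\,\omega\le\frac{1-\tilde p}{\tilde p}\Pr(A(t)=a^*\mid\cF_t).
\]
Let $\bar\mu_n$ be the mean of the first $n$ online rewards of $(s,a^*)$, and let $P_n=\Phi(\sqrt n(\bar\mu_n-y))$, where $\Phi$ is the standard normal distribution function. Take $n=n_t(s,a^*)$. If $\bar\mu_n>y$, then $\tilde p\ge P_n$. Otherwise $P_n\le1/2$ and $\tilde p=P_n/(1+M_t(s,a^*))$. In both cases
\[
\frac{1-\tilde p}{\tilde p}\le\big(1+2M_t(s,a^*)\big)\frac{1-P_n}{P_n}.
\]
The event $\{M_t(s,a^*)\le\bar M\}$ belongs to $\cF_t$ and contains $\cG$. Each value of $n$ occurs at no more than one pull of $(s,a^*)$. The expected number of pulls of type (iv) is therefore at most
\[
T\Pr(\cG^c)+\E\Big[(1+2\bar M)\sum_{n\ge1}\frac{1-P_n}{P_n}\Big].
\]
The variable $\bar M$ is independent of the reward sequence of $(s,a^*)$, and $P_n$ has the law of $\Phi(Z+\epsilon\sqrt n)$ with $Z\sim\cN(0,1)$. By Lemma~\ref{lem:odds} and \eqref{eq:good}, the last display is at most $C(1+\E\bar M)$.
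\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
We use a staged version of the estimate, test and fall back scheme of \citet{end}. Write $H(\eta)=\sum_{s,a}\eta(s,a)\phi(s,a)\phi(s,a)^\top$ and $\psi(s,a)=\phi(s,a)-\phi(s,\pi^*(s))$.

\emph{Step 1: finite allocations.} We claim that there are strictly positive allocations, with cost $\sum_{s,a}\eta(s,a)\Delta(s,a)$ at most $c(\theta)$ plus an arbitrarily small amount, such that
\begin{equation}\label{eq:design}
\psi(s,a)^\top H(\eta)^{-1}\psi(s,a)\le\Delta(s,a)^2/2\quad\text{for all suboptimal }(s,a).
\end{equation}
This condition says that $\frac12z^\top H(\eta)z\ge1$ whenever $\ip{\psi(s,a)}{z}=\Delta(s,a)$.

Take a nearly optimal $\eta_0$ in \eqref{eq:c}. Add a small $\nu>0$ to every coordinate, and add an integer $m$ to the coordinates of optimal pairs. Suppose that \eqref{eq:design} fails for every $m$. The violating vectors $z_m$ are bounded, because the features span $\R^d$. Along a subsequence they violate the constraint of one pair $(s,a)$ and converge. The limit $z$ lies in $W_{\pi^*}^\perp$, satisfies $\ip{\phi(s,a)}{z}=\Delta(s,a)$, and has $\frac12z^\top H(\eta_0)z\le1-\nu\Delta(s,a)^2/2$. A slightly larger multiple of $z$ contradicts the feasibility of $\eta_0$.

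\emph{Step 2: the algorithm.} To \emph{fall back} means to run a fresh UCB algorithm in each context for the remaining rounds. This costs $O(\ell)$ in expectation \citep[Theorem~7.1]{book}. Put $\delta=\ell^{-1/8}$ and $i_{\max}=\lceil1/\delta\rceil$.

Play each constant rule for $\lceil\sqrt\ell\rceil$ rounds and compute the least-squares estimate $\tilde\theta$. Let $\tilde\pi$ and $\tilde\Delta$ be its optimal rule and gaps. Choose $\eta\in[1/\ell,\ell]^{SK}$ to minimize $\sum_{s,a}\eta(s,a)\tilde\Delta(s,a)$ subject to \eqref{eq:design} for $\tilde\theta$. Fall back if $\tilde\theta$ is undefined or not regular, or if the program is infeasible. Otherwise, for $i=1,\dots,i_{\max}$, put $x_i=i\ell/(i_{\max}(1-\delta)^2)$ and proceed as follows.
\begin{enumerate}
\item Extend a fresh sample until it has $\lceil\eta(s,a)x_i\rceil$ rewards of each pair. To obtain a reward of $(s,a)$, propose $\tilde\pi$, changed to $a$ at $s$, until $s$ appears.
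\item Use this sample to estimate $\mu(s,\tilde\pi(s))-\mu(s,a)$ by least squares, for each $a\ne\tilde\pi(s)$. Fall back unless every estimate is at least $(1-\delta)\tilde\Delta(s,a)$.
\item Propose $\tilde\pi$ for $\lceil T^{i/i_{\max}}\rceil$ rounds.
\end{enumerate}

\emph{Step 3: efficiency.} Draw the fresh sample in advance. Given $\tilde\theta$, each estimate in stage $i$ is Gaussian and unbiased, with variance at most $\tilde\Delta(s,a)^2/(2x_i)$. If $\tilde\pi\ne\pi^*$, one of the estimated differences is truly negative, so test $i$ is passed with probability at most $e^{-(1-\delta)^2x_i}=T^{-i/i_{\max}}$. Collecting the sample takes $O(\ell^2)$ rounds in expectation. Hence the conditional expected regret is $O(\ell^2)$ for every value of $\tilde\theta$.

Except with probability $Ce^{-\ell^{1/8}/C}=o(\ell^{-2})$, we have $\|\tilde\theta-\theta\|\le\delta^{3/2}$. In that case, for large $T$, we have $\tilde\pi=\pi^*$ and $|\tilde\Delta-\Delta|\le\delta\tilde\Delta/2$. The allocations of Step 1, multiplied by $1+o(1)$, are feasible. So the chosen $\eta$ has true cost at most $c(\theta)+o(1)$. Test $i$ fails with probability at most $SKe^{-\delta^2x_i/4}$, and these probabilities sum to $o(1)$. Falling back therefore contributes $o(\ell)$.

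If no test fails, $\tau(m)$ occurs by the end of the first stage with $T^{i/i_{\max}}\ge m$. For that stage $x_i\le\log m+o(\ell)$. The realized regret until then is at most
\[
O(\sqrt\ell)+\sum_{s,a}\lceil\eta(s,a)x_i\rceil\Delta(s,a)\le c(\theta)\log m+o(\ell).
\]
The expected realized regret up to the stopping time $\tau(m)$ equals $\E\sum_{j\le\tau(m)}\Delta(\pi^{(j)})$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cloud}]
Put $\epsilon=(1-\rho-y)/4$. Let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $W$ and $W^\perp$. Draw independently
\[
b\sim Q_T,\qquad \zeta\sim\cN(0,G^{-1}),\qquad h\sim\cN(0,\,T^{-1}\Pi+\ell^{-2}\Pi^\perp).
\]
We compare $(\theta,b)$ with
\[
\theta'=\theta+z+h,\qquad b'=b+\zeta-z-h .
\]
The online parameter moves by $z+h$, and the offline parameter moves by $\zeta$. Write $E=E(z,y)$.

\emph{Step 1: the perturbations are hard to detect.} Let $Y=\zeta^\top G\zeta+T\|\Pi h\|^2+\ell^2\|h\|^2$. Then $\E Y\le3d$, so $\Pr(Y>\sqrt\ell)\to0$. Rounds that follow $\pi$ have features in $W$, and on $E$ there are at most $\ell^2$ other rounds. Hence $h^\top Hh\le Y$ on $E$. If $Y\le\sqrt\ell$ and $T$ is large, then on $E$
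\[
\tfrac12(z+h)^\top H(z+h)+\tfrac12\zeta^\top G\zeta\le\big(\sqrt{y\ell}+\ell^{1/4}\big)^2+\sqrt\ell\le(y+\epsilon)\ell .
\]
Lemma~\ref{lem:change} with $x=\epsilon\ell$ gives, uniformly over $\theta$, $b$ and such $(\zeta,h)$,
\begin{equation}\label{eq:com}
\Pr\nolimits_{\theta,b}(E)\le T^{y+2\epsilon}\Pr\nolimits_{\theta',b'}(X\le\ell^2)+o(1).
\end{equation}

\emph{Step 2: the new shift is spread out.} The law of $b'$ is $\cN(-z,\Sigma)$, where
\[
\Sigma=(V/\ell)^2I_d+G^{-1}+T^{-1}\Pi+\ell^{-2}\Pi^\perp .
\]
In the basis of audit directions, the block of $\Sigma$ on $W$ is diagonal. Its entries are $(V/\ell)^2+\sigma(w_{\pi,j})^2+1/T\ge v_j^2/(3\ell^2)$. The Schur complement of this block is at least $\ell^{-2}$ times the identity, because $\Sigma-\ell^{-2}\Pi^\perp$ is positive definite. Thus $\det\Sigma\ge e^{-2I}(3\ell^2)^{-d}$.

Choose a constant $V_0$ with $\|\Sigma\|\le V_0^2/2$ for all $T$, and let $Q^\circ=\cN(0,V_0^2I_d)\in\cQ_1$. Using $\|x\|^2\le2\|x+z\|^2+2\|z\|^2$, the density of $b'$ with respect to $Q^\circ$ is everywhere at most
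\begin{equation}\label{eq:density}
V_0^d\,e^{\|z\|^2/V_0^2}(\det\Sigma)^{-1/2}\le T^{\rho+o(1)} .
\end{equation}

\emph{Step 3: averaging.} Let $\cK'$ be a compact neighborhood of $\cK+z$ on which $\pi$ is not optimal, and let
\[
\Gamma_T=\{\theta'\in\cK':\Pr\nolimits_{\theta',Q^\circ}(X\le\ell^2)\le T^{-1+\epsilon}\}.
\]
By \eqref{eq:safe}, almost every point of $\cK'$ lies in $\Gamma_T$ for all large $T$. So the Lebesgue measure of $\cK'\setminus\Gamma_T$ tends to zero. Since $h\to0$ in probability, translation invariance gives $\int_{\cK}\Pr(\theta+z+h\notin\Gamma_T)\,d\theta\to0$.

Bound $\Pr_{\theta,b}(E)$ by $1$ when $\theta'\notin\Gamma_T$ or $Y>\sqrt\ell$, and by \eqref{eq:com} otherwise. For fixed $(b,\zeta,h)$, change the variable of integration from $\theta$ to $\theta'$, noting that $b'$ does not depend on $\theta$. Then average over $(b,\zeta,h)$ and use \eqref{eq:density}:
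\begin{align*}
\int_{\cK}\Pr\nolimits_{\theta,Q_T}(E)\,d\theta
&\le T^{y+2\epsilon}\int_{\Gamma_T}\E_{b'}\big[\Pr\nolimits_{\theta',b'}(X\le\ell^2)\big]\,d\theta'+o(1)\\
&\le T^{y+2\epsilon}\cdot T^{\rho+o(1)}\cdot T^{-1+\epsilon}+o(1)=T^{-\epsilon+o(1)}+o(1).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Put $\epsilon=(1-y-\beta(s,a)\lambda^2/2)/3$ and compare $(\theta,b)$ with $(\theta+z,b)$. For large $T$, on $E(z,y)$ we have $\frac12z^\top Hz+N(s,a)\lambda^2/2\le(1-2\epsilon)\ell$. Lemma~\ref{lem:change} with $x=\epsilon\ell$ gives
\[
\Pr\nolimits_{\theta,b}(E(z,y))\le T^{1-\epsilon}\Pr\nolimits_{\theta+z,b}(X\le\ell^2)+o(1),
\]
uniformly in $b$. The parameter $\theta+z$ is regular and its optimal rule is not $\pi$. Average over $b\sim Q_T$ and apply \eqref{eq:safe}.
\end{proof}

\section{Useful Lemmas}

The following two facts are standard, and we include their short proofs.

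\begin{lemma}\label{lem:odds}
If $Z\sim\cN(0,1)$ and $\lambda>0$, then
$\E\big[1/\Phi(Z+\lambda)-1\big]\le e^{-\lambda^2/4}+(\lambda^{-1}+\lambda^{-2})e^{-\lambda^2/2}$.
\end{lemma}
\begin{proof}
Let $\varphi=\Phi'$. The expectation equals $\int\frac{\Phi(-x)}{\Phi(x)}\varphi(x-\lambda)\,dx$. The part over $x\ge0$ is at most $2\E\Phi(-Z-\lambda)=2\Phi(-\lambda/\sqrt2)\le e^{-\lambda^2/4}$. For the other part, use the Mills ratio bound $\Phi(-x)\ge\varphi(x)/(1+x)$ for $x\ge0$. That part is then at most $\int_0^\infty(1+x)e^{-\lambda x-\lambda^2/2}dx$.
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
Let $\Pr$ and $\Pr'$ be the laws of all observations under one policy in two instances. Let $\delta_i$ be the difference between the two means of the $i$-th observation, offline or online, and let $\Psi=\frac12\sum_i\delta_i^2$. For $x,x_0>0$ and any event $E\subset\{\Psi\le x_0\}$,
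\[
\Pr(E)\le e^{x_0+x}\Pr\nolimits'(E)+e^{-x^2/(4x_0)} .
\]
\end{lemma}
\begin{proof}
The log-likelihood ratio is $\Psi+\Xi$, where $\Xi=\sum_i\delta_i\xi_i$ and $\xi_i$ is the noise under $\Pr$. Hence $\Pr(E,\ \Xi\le x)\le e^{x_0+x}\Pr'(E)$. Each $\delta_i$ is determined before $\xi_i$ is drawn, so $\E\exp(\lambda\Xi-\lambda^2\Psi)=1$ for every $\lambda$. Markov's inequality with $\lambda=x/(2x_0)$ gives $\Pr(\Xi>x,\ \Psi\le x_0)\le e^{-x^2/(4x_0)}$.
\end{proof}

\end{document}
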